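# Exploiting Remainders in Min-wise Hashing of Bags

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Min-wise hashing is widely used to compare bags of terms. Gollapudi and Panigrahy showed that a bag can be hashed in expected time logarithmic in each of its frequencies, so that two bags collide with probability exactly their Jaccard similarity. Their argument, like later ones, simulates part of a large random process. In this paper, we give a proof with nothing to simulate. Each distinct element receives two random numbers $t$ and $c$, and for an integer frequency $f$ we repeat $t \leftarrow c \bmod t$ until $ft \le c$. The analysis is a one-step induction and two elementary integrals. The same collision calculation proves the theorem for the original hash function, and for Ioffe's constant-time hash function for real weights. As in the earlier work, we assume ideal random numbers and unit-cost real arithmetic.

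## Categories and Subject Descriptors

H.3.3 [Information Search and Retrieval]: Hashing

## General Terms

Algorithms, Theory

## Keywords

Locality-Sensitive Hashing, Weighted Jaccard Similarity, Pierce Expansions

## 1. INTRODUCTION

A term in a document collection can be described by the bag of documents in which it occurs. To compare many such bags, one wants a random hash function $MH$ with

$$\Pr[MH(A)=MH(B)]=\frac{|A\cap B|}{|A\cup B|}. \qquad (1)$$

For sets, min-wise hashing [1] has this property. A bag can be turned into a set by listing every copy of every element [8], but an element of frequency $f$ then costs $f$ operations. The central theorem behind the topic extraction algorithms of Gollapudi and Panigrahy [6, Section 3.1, Theorem 2] is that (1) can be achieved in expected time $O(1+\log f)$ per distinct element.

Their proof gives each copy an independent random value and skips from one running minimum to the next. A complete version has three parts: the min-wise theorem for the expanded sets, a proof that the skipping chain has the same law as the running minima (jointly at the two frequencies being compared), and a count of those minima.

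In this paper, we do without the copies and the chain. All the randomness of an element lies in one point of the plane. When the frequency grows by one, the point either stays where it is or is moved by a linear map. Its density can therefore be read off directly, and this one density gives both (1) and the running time.

### 1.1 Contributions of this Study

Our main contribution is a new hash function for bags with integer frequencies, together with a short proof of (1) and of the logarithmic expected time (Theorem 1). It draws two random numbers per distinct element, and its loop is deterministic. The whole proof consists of Lemma 1 and Section 3.1, and it quotes no earlier result.

Theorem 2 of [6] is phrased for one particular algorithm, so we also derive that exact statement from Lemma 1 (Theorem 2). We then do the same for Ioffe's extension to real weights and worst-case constant time (Theorem 3). These guarantees are known, and our contribution is the route to them. Section 4.1 treats the approximate method of [6], whose error bound needs a correction. All results hold in the real-number model of Section 2.

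### 1.2 Related Work

The shortest known argument for (1) throws darts into a fixed box and reports the first one that hits the bag [2, 10, 15]. It does not give the time bound, because a sparse bag is rarely hit. Ertl [4] and Christiani [3] make such schemes fast by subdividing Poisson processes.

Manasse, McSherry and Talwar [12] extend the skipping idea to real weights in expected constant time per element. Ioffe [9] achieves worst-case constant time with five uniform numbers per element. Both deduce (1) from two properties of a sampled point, uniformity and consistency; see the survey [17]. Ioffe's work is the closest to ours. We take from it the idea of scaling by a sum $c$ of two exponential variables. Comparing elements through exponential keys is standard, and is used in [4, 9] among others.

The iteration $t\mapsto c \bmod t$ is Pierce's algorithm [13]. Shallit [14] showed that its quotients form a Markov chain when $t/c$ is uniform. The stretching of intervals that we use is the fact underlying his result. The same transition probabilities occur in jump consistent hashing [11], whose relation to [6] and [9] is visible in the active-index treatment of Ertl [5]. A similar link between series expansions and record times is classical [16]. We have not found the remainders used as keys for hashing bags.

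## 2. MODELS AND PRELIMINARIES

A bag $A$ assigns a nonnegative integer frequency $a_x$ to each element $x$. We write $x\in A$ if $a_x>0$, and assume that every bag is finite and nonempty. In a *weighted set*, the $a_x$ may be nonnegative reals. Given $A$ and $B$, put

$$u_x=\min(a_x,b_x),\qquad v_x=\max(a_x,b_x),$$

so that $|A\cap B|=\sum_x u_x$ and $|A\cup B|=\sum_x v_x$.

As in [6, 9], random real numbers can be seeded by an element. Different seeds give independent numbers, and a seed gives the same number in every bag. A draw, an arithmetic operation, a floor, a logarithm and an exponential each take unit time.

### 2.1 Overview of our approach

Each element $x$ gets a random *key* $K_x(f)$ for every frequency $f>0$, and we set $K_x(0)=\infty$. The key never increases with $f$, and distinct elements use independent randomness. The hash value of a bag is its smallest key:

$$MH(A)=\min_{x\in A}K_x(a_x).$$

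We first state one condition on the keys that implies (1). We then check it for each method. When only one element is involved, we drop the subscript $x$.

## 3. LOCALITY-SENSITIVE HASH FUNCTIONS FOR BAGS

*Definition 1.* Keys as in Section 2.1 are *exact* if, for all frequencies $0<u\le v$ and all Borel sets $S\subseteq(0,\infty)$,

$$\Pr[K(u)=K(v)\in S]=\int_S u\,e^{-vt}\,dt. \qquad (2)$$

**LEMMA 1.** *Exact keys satisfy (1), whether the frequencies are integers or reals.*

**PROOF.** Taking $u=v$ in (2) shows that $K(v)$ is exponential with rate $v$. Hence, almost surely, a single $x\in A\cup B$ minimizes $K_x(v_x)$. By monotonicity, one of the two bags hashes to this value, and every other element has a larger key in both bags. So the bags collide exactly when $K_x(u_x)=K_x(v_x)$. Summing over $x$ and using independence,

$$\Pr[MH(A)=MH(B)]=\sum_x\int_0^\infty u_xe^{-v_xt}\prod_{y\ne x}e^{-v_yt}\,dt=\frac{\sum_x u_x}{\sum_y v_y}.\qquad\square$$

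### 3.1 The remainder method

Let $E_x$ and $E'_x$ be independent exponential variables of rate 1, seeded by $x$. For positive reals, write $c \bmod t=c-\lfloor c/t\rfloor t$.

---

**Algorithm 1** REMAINDERKEY, $K_x(f)$

---

```
1: t ← E_x,  c ← E_x + E'_x
2: while f·t > c do
3:    t ← c mod t
4: end while
5: return t
```

---

The successive values of $t$ decrease strictly and do not depend on $f$. The key $K(f)$ is the first of them that is at most $c/f$, so it never increases with $f$. For example, $c=1$ and $t=0.62$ give the sequence $0.62, 0.38, 0.24, 0.04,\dots$, and the keys for $f=1,\dots,5$ are $0.62, 0.38, 0.24, 0.24, 0.04$.

**THEOREM 1.** *With the keys of Algorithm 1, any two bags $A$ and $B$ with integer frequencies satisfy (1). An element of frequency $f\ge1$ needs two random numbers and at most $\ln f$ iterations in expectation.*

**PROOF.** We show by induction on $f$ that the loop stops and that

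$$(K(f),c)\ \text{ has density }\ f e^{-c}\ \text{ on the wedge }\ \{(t,c):0<ft\le c\}. \qquad (3)$$

For $f=1$ the loop is not entered, and the density is $e^{-t}e^{-(c-t)}=e^{-c}$. To obtain $K(f+1)$, resume the loop from $t=K(f)$. There are two cases.

- If $(f+1)t\le c$, the point stays. This contributes density $fe^{-c}$ on the new wedge.
- Otherwise $\lfloor c/t\rfloor=f$, so $t$ becomes $c-ft$. For fixed $c$, this map stretches $\left(\frac{c}{f+1},\frac cf\right]$ by the factor $f$ onto $\left[0,\frac{c}{f+1}\right)$. The loop therefore stops after this one iteration, and the case contributes density $e^{-c}$ on the new wedge.

The contributions add up to $(f+1)e^{-c}$, which proves (3). The second case carries a fraction $1/(f+1)$ of the mass. So the expected number of iterations for $K(f)$ is $\frac12+\dots+\frac1f\le\ln f$.

Finally, for $u\le v$ we have $K(u)=K(v)$ exactly when $c\ge vK(u)$. By (3), the density of $K(u)$ on this event is

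$$\int_{vt}^\infty u\,e^{-c}\,dc=u\,e^{-vt}. \qquad (4)$$

This is (2), and Lemma 1 gives (1). $\square$

The main proof is now complete. The next two subsections apply Lemma 1 to the earlier hash functions.

### 3.2 The skipping method

Algorithm 1 of [6] runs a chain of states $(i,r)$ for each element $x$. The chain starts at $i=1$ with $r$ uniform on $(0,1)$. From $(i,r)$ it moves to $(i+s,rU)$, where $U$ is uniform on $(0,1)$ and

$$\Pr[s>j]=(1-r)^j,\qquad j=0,1,2,\dots$$

The draws are independent and are seeded by $x$ and the index. For frequency $f$, the element offers its last state with $i\le f$. The hash value is the pair $(x,i)$ of the offer with the smallest $r$. This fixes two points that the pseudocode of [6] leaves loose: the skip includes the copy on which it lands, and offers are compared by $r$.

**THEOREM 2** ([6, Theorem 2]). *This hash function satisfies (1) for any two bags with integer frequencies. The expected number of states with $i\le f$ is at most $1+\ln f$.*

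**PROOF.** Let $r(f)$ be the value offered at frequency $f$. The skip is memoryless. So, given $r(f)=r$, the index $f+1$ is visited with probability $r$, and none of the next $j$ indices is visited with probability $(1-r)^j$. If $r>\rho$, the next index brings the value below $\rho$ with probability $r\cdot(\rho/r)=\rho$. By induction, $\Pr[r(f)>\rho]=(1-\rho)^f$.

Put $K(f)=-\ln(1-r(f))$. Then $K(u)$ has density $ue^{-ut}$, and given $K(u)=t$ we have $K(v)=K(u)$ with probability $e^{-(v-u)t}$. The product of these is the density in (2).

Almost surely, $r$ decreases strictly along each chain and different elements do not tie. Thus two output pairs agree exactly when their keys do, and Lemma 1 applies. The total mass in (2) is $u/v$, so an index $j\ge2$ is visited with probability $1-\frac{j-1}{j}=\frac1j$. Summing over $j$ bounds the number of states. $\square$

### 3.3 The grid method

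Ioffe [9] draws three independent numbers for each element: $c$ and $r$ with density $se^{-s}$ on $(0,\infty)$, and $\beta$ uniform on $(0,1)$. For a real weight $f>0$, let $z(f)$ be the first point above $f$ in the grid $\{e^{r(k-\beta)}:k\in\mathbb Z\}$, and set

$$K(f)=c/z(f).$$

The key never increases with $f$. It takes constant time to compute, since the relevant index is $k=\lfloor(\ln f)/r+\beta\rfloor+1$. Ioffe outputs the winning element and its grid cell. Almost surely, two such outputs agree exactly when their keys do.

**THEOREM 3** ([9]). *These keys satisfy (1) for any two finite nonempty weighted sets, in worst-case constant time per element.*

**PROOF.** Given $r$, the overshoot $\ln(z(f)/f)$ is uniform on $(0,r]$. Its density at $d>0$ is therefore $\int_d^\infty \frac1r\, re^{-r}\,dr=e^{-d}$, which means that $f/z(f)$ is uniform on $(0,1)$. Given $c$, the key is then uniform on $(0,c/f)$. So $(K(f),c)$ has density $\frac fc\cdot ce^{-c}=fe^{-c}$ on the wedge, as in (3).

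For $u\le v$ we have $K(u)=K(v)$ exactly when $z(u)>v$, that is, when $c>vK(u)$. Now (4) and Lemma 1 apply. $\square$

The distributional facts used here are Ioffe's. What we save is the lower end of the grid cell, whose uniformity and independence from the key are never needed.

## 4. REMARKS

### 4.1 The approximate method

The second method of [6] scales all weights into $[0,1]$ by a common bound. It forms the set $A'=\{x:R(x)\le a_x\}$, where the $R(x)$ are independent uniform numbers shared by all bags, and applies min-wise hashing to $A'$. Write

$$I=|A'\cap B'|,\qquad N=|A'\cup B'|,\qquad J=|A\cap B|/|A\cup B|.$$

Given $R$ with $N>0$, the collision probability is $I/N$. Suppose that one of the scaled bags has total weight at least $M$. Theorem 3 of [6] states that $I/N$ is within $\epsilon$ of $J$ except with probability $e^{-\Omega(\epsilon M)}$.

This cannot hold with a constant independent of $\epsilon$. Give $M$ elements weight $1$ in $A$ and weight $1/2$ in $B$. Then $N=M$, $J=1/2$, and $I$ is binomial with parameters $M$ and $1/2$. For $\epsilon=M^{-3/4}$ we have $\epsilon M\to\infty$, yet $\Pr[|I/N-J|\le\epsilon]=O(M^{-1/4})$.

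The correct exponent is $\epsilon^2M$, as in the bound of Haeupler, Manasse and Talwar [7]. It follows from one standard moment estimate.

**PROPOSITION 1.** *For $0<\epsilon<1$, with probability at least $1-2e^{-\epsilon^2M/16}$, we have $N>0$ and $|I/N-J|<\epsilon$.*

**PROOF.** Let $\mu=\mathbf E N=\sum_x v_x\ge M$, so that $\mathbf EI=J\mu$. If the conclusion fails, then $Z=\pm(I-JN)-\epsilon N$ is nonnegative for one of the two signs. For either sign, $Z$ has mean $-\epsilon\mu$ and is a sum of independent terms $Z_x$ with $|Z_x|\le2$ and $\mathbf EZ_x^2\le4v_x$. Take $\lambda=\epsilon/8$ and use $e^z\le1+z+z^2$ for $|z|\le1$. Then

$$\Pr[Z\ge0]\le\mathbf Ee^{\lambda Z}\le e^{-\lambda\epsilon\mu+4\lambda^2\mu}=e^{-\epsilon^2\mu/16}.$$

Adding the two signs completes the proof. $\square$

### 4.2 Scope of the remainder method

Algorithm 1 matches the guarantees of the skipping method: integer frequencies and logarithmic expected time. It does not match the asymptotic speed of the grid method. Each iteration also magnifies an error in $t$ by the current quotient, so a floating-point implementation would need its own analysis. We make no claim about one.

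## 5. CONCLUSIONS

We showed that iterated remainders of two random numbers give an exact min-wise hash for bags with integer frequencies, in logarithmic expected time per distinct element. The proof follows one density through one linear map. Its last step also recovers the theorems of Gollapudi and Panigrahy and of Ioffe for their own hash functions.

Two questions remain. One is how many bits of precision Algorithm 1 needs to meet (1) within a given error. The other is whether an equally short deterministic loop can handle real weights.
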